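# The Type I Error Exponent of Score-based Conditional Independence Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional randomization test with a learned generator is only approximately valid. The score-based test of Ren et al. therefore includes a goodness-of-fit (GOF) stage, which compares generated and observed samples, but no guarantee has been attached to this stage. We ask what it contributes. For regular finite-dimensional score models, with training and test samples of comparable size, we show that the limiting worst-case Type I error over all test statistics is $\alpha^{\gamma+o(1)}$ as the level $\alpha$ tends to zero, and we determine $\gamma$ exactly. Without the GOF stage, the exponent of in-sample, unsliced score matching equals its efficiency relative to maximum likelihood. For Lipschitz score models with an output bias, we prove that this efficiency is below one for almost every bias unless the conditional law is Gaussian. With the GOF stage, one generated sample and a characteristic kernel on $(X,Z)$ give error at most $\alpha^{1-o(1)}$, however lenient the threshold and whatever the training algorithm. A check on $X$ alone can leave the exponent unchanged.

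## 1 Introduction

Conditional independence (CI) testing asks whether $X$ and $Y$ are independent given $Z$. The conditional randomization test (CRT) [1] redraws $X$ from its law given $Z$ and ranks the observed statistic among the redrawn ones. If that law is known, the test is valid for every statistic and every law of $Y$ given $Z$.

In practice the law is learned. The SGMCIT method of Ren et al. [2] learns its score by sliced score matching and draws copies by Langevin dynamics. It then checks the copies against the data with a two-sample test before running the CRT. Their Type I error bound lets the training sample grow while the test sample stays fixed. It does not cover their Algorithm 1, which uses one sample for both purposes, and the GOF stage plays no part in it.

This suggests a question: *does the GOF stage improve the Type I error, and by how much?* One might expect little. A well-trained parametric generator errs at scale $n^{-1/2}$, so a lenient check almost always accepts it.

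The effect appears at small levels, such as those used in variable selection and causal discovery. The worst-case error behaves like a power $\alpha^\gamma$. When $\gamma<1$, most false rejections come from rare samples on which the generator and the data disagree strongly. A suitable check passes these only if the generated sample imitates the disagreement, and this is unlikely enough to restore $\gamma=1$.

**Contributions.**

- We give an exact formula for $\gamma$. It covers all measurable statistics, in-sample and held-out training, any number of slices and any bounded continuous GOF kernel (Theorem 1).
- We show that, without the GOF stage, $\gamma=1$ requires score matching to be efficient (Corollary 1). For models with an output bias, efficiency generically forces a Gaussian law (Theorem 2).
- We prove that a GOF stage on $(X,Z)$ gives error at most $\alpha^{1-o(1)}$ for every training algorithm, including inconsistent ones (Theorem 3).
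- We evaluate the formula in closed form. In Gaussian linear regression with one Gaussian slice, the unchecked in-sample test has $\gamma=1/2$.

**Outline.** Sec. 2 discusses earlier work and Sec. 3 fixes notation. Sec. 4 defines the test and its exponent. Sec. 5 states the results, Sec. 6 works out examples, and Sec. 7 concludes. Full proofs are in the Appendix.

## 2 Related Work

### 2.1 Score-Based Generative Models

Score matching is due to Hyvärinen [3], who observed that it agrees with maximum likelihood for the multivariate Gaussian. Forbes and Lauritzen [4] extended this to certain Gaussian submodels. Song et al. [5] introduced slicing and derived its asymptotic variance. Koehler, Heckett and Risteski [6] bounded the loss of efficiency through isoperimetric constants.

Nagai and Yano [7] characterized efficiency by the equality of two spans of score functions. In our notation this is the condition $\psi=f$ of Sec. 5, for which we claim no novelty. Theorem 2 shows that the condition generically forces Gaussianity, without assuming an exponential family.

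### 2.2 Conditional Independence Testing

**Additive bounds.** Berrett et al. [8] bound the excess error of the CRT by a total variation distance, and the analyses of generative tests in [2, 9] follow this route. That distance does not vanish when the training and test sizes are comparable [10, 11], so the resulting bound does not tend to zero with $\alpha$.

**Particular statistics.** For asymptotically normal statistics, the effect of a plug-in estimate is a classical variance calculation [12]. Robins, van der Vaart and Ventura [13] showed that plug-in $p$-values based on maximum likelihood are then valid or conservative. Niu et al. [11] proved double robustness of the in-sample distilled CRT and showed that shrinkage bias can invalidate it. Our operator $C$ below comes from the same variance calculation, but our upper bounds assume nothing about the statistic.

**Other samplers and pretests.** Approximate co-sufficient sampling [14, 15] obtains validity for all statistics by changing how the copies are drawn. Barber and Ramdas [16] prove a $2\alpha$ bound when the data and a copy are conditionally i.i.d., a property that plug-in copies generally lack. De Chaisemartin and D'Haultfœuille [17] give conditions under which a specification pretest does not spoil a valid test. Here the pretest improves an invalid one.

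We know of no earlier determination of the worst-case exponent, with or without a pretest.

## 3 Preliminaries

The test sample $\mathcal D=\{(X_i,Y_i,Z_i)\}_{i=1}^n$ consists of i.i.d. Euclidean random vectors, with $X_i\in\mathbb R^d$. Bold letters denote the $n$ observations of one variable. The density of $X$ given $Z$ is $p(x|z;\theta^*)$, from a family indexed by $\Theta\subset\mathbb R^k$ with score $s(x,z;\theta)=\nabla_x\log p(x|z;\theta)$.

The law of $(X,Z)$ is fixed. Let $\mathcal P_0$ be the set of laws with this marginal under which $X\perp\!\!\!\perp Y\mid Z$. A *statistic* is any measurable real function $\rho(\mathbf X,\mathbf Y,\mathbf Z)$. It may change with $n$ and may be designed with knowledge of $\theta^*$.

We work in the infinite-dimensional Hilbert space
$$\mathcal H=\{\varphi\in L^2(\mathbb P_{XZ}):\mathbb E[\varphi\mid Z]=0\}.$$

## 4 Methodology

We study the three stages of [2], with the convention that a failed GOF check produces no rejection.

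### 4.1 Score-based Generative Modeling

The training set has $N$ i.i.d. pairs from $\mathbb P_{XZ}$, and $n/N\to\nu\in(0,\infty)$. It either contains the test pairs (*pooled*, $\iota=1$) or is independent of $\mathcal D$ (*held-out*, $\iota=0$). Algorithm 1 of [2] is the pooled case with $N=n$. The estimate $\hat\theta$ minimizes the training loss
$$\frac1{Nm}\sum_{i=1}^N\sum_{j=1}^m\Big\{v_{ij}^\top\nabla_xs(X_i,Z_i;\theta)v_{ij}+\tfrac12\big[v_{ij}^\top s(X_i,Z_i;\theta)\big]^2\Big\}.$$
The slices $v_{ij}$ are i.i.d. and independent of the data, with $\mathbb Evv^\top=I$ and $\mathbb E|v|^4<\infty$. Independent Langevin chains with drift $s(\cdot,Z_i;\hat\theta)$ then produce copies $\mathbf X^{(1)},\dots,\mathbf X^{(B)}$.

### 4.2 Goodness-of-Fit Testing

Take a bounded continuous kernel with reproducing kernel Hilbert space $\mathcal K$ and feature map $\kappa(x,z)\in\mathcal K$. The check compares the data with the first $J$ copies, where $J$ is fixed, through the scaled maximum mean discrepancy [18]
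$$M_n=\Big\|\frac1{\sqrt n}\sum_{i=1}^n\Big\{\frac1J\sum_{b=1}^J\kappa(X_i^{(b)},Z_i)-\kappa(X_i,Z_i)\Big\}\Big\|_{\mathcal K}.$$
It *passes* if $M_n\le t_n$. The threshold may be random but lies in a fixed interval $[t_-,t_+]\subset(0,\infty)$. We write $J=0$ for the test without a check, which always passes. The kernel is *characteristic* if its mean embedding is injective on laws of $(x,z)$.

### 4.3 Conditional Independence Testing

The $p$-value and the worst-case Type I error are
$$\hat p=\frac{1+\sum_{b=1}^B\mathbf 1\{\rho(\mathbf X^{(b)},\mathbf Y,\mathbf Z)\ge\rho(\mathbf X,\mathbf Y,\mathbf Z)\}}{B+1},\qquad S_n(\alpha)=\sup_{\rho,\ \mathbb P\in\mathcal P_0}\mathbb P(\text{pass},\ \hat p\le\alpha).$$
Here $B=B(\alpha)\ge J$ is any integer with $\alpha(B+1)\ge1$. The test has **exponent** $\gamma$ if both $\liminf_nS_n(\alpha)$ and $\limsup_nS_n(\alpha)$ are $\alpha^{\gamma+o(1)}$ as $\alpha\to0$.

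A finite-sample bound shows why the check can help.

**Proposition 1 (Swap bound).** *Let $J=1$, and draw the copies from a fixed generator $q(x|z)\propto p(x|z;\theta^*)e^{\ell(x,z)}$ with $\ell\in\mathcal K$. Then*
$$S_n(\alpha)\le(1+1/B)\,\alpha\,\exp\big(t_+\sqrt n\,\|\ell\|_{\mathcal K}\big).$$

*Proof.* Condition on $(\mathbf Y,\mathbf Z)$ and exchange the laws of $\mathbf X$ and $\mathbf X^{(1)}$. Relative to the new joint law, the original has density $\exp\sum_i\{\ell(X_i^{(1)},Z_i)-\ell(X_i,Z_i)\}$. This is at most $\exp(\sqrt nM_n\|\ell\|_{\mathcal K})$, and $M_n\le t_+$ on passing. Under the new law the $B$ samples $\mathbf X,\mathbf X^{(2)},\dots,\mathbf X^{(B)}$ are exchangeable. Rejection requires that at most $\alpha(B+1)$ of them have a statistic as large as that of $\mathbf X$, which has probability at most $\alpha(B+1)/B$. ∎

The results below allow the generator to depend on the data and its error to lie outside $\mathcal K$.

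## 5 Theoretical Results

Let $\Theta_0\subset\Theta$ be a closed ball of positive radius centered at $\theta^*$.

**Assumption 1 (Regular model).** $\Theta$ is compact. The density is positive and continuous in $\theta$, and only $\theta^*$ gives the true law of $(X,Z)$. For $\theta\in\Theta_0$, $\log p$ is smooth in $(x,\theta)$, with
$$\mathbb E\sup_{\Theta_0}|\partial_\theta^2\log p|<\infty,\qquad\mathbb E\int\sup_{\Theta_0}|\partial_\theta p(x|Z;\theta)|\,dx<\infty.$$
At $\theta^*$, the Fisher score $f=\partial_\theta\log p$ lies in $\mathcal H^k$, and $\mathbb Eff^\top=-\mathbb E\,\partial^2_\theta\log p$ is nonsingular. We reparametrize linearly so that $\mathbb Eff^\top=I$.

**Assumption 2 (Regular score matching).** The estimate $\hat\theta$ of Sec. 4.1 is consistent. On $\Theta_0$, the functions $s$ and $\nabla_xs$ and their first two $\theta$-derivatives are bounded by a function of $(x,z)$ with finite fourth moment.

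**Assumption 3 (Accurate sampling).** The step size and running time are chosen so that $\mathbb E\sum_{i\le n}d_{\rm TV}\{q_i,p(\cdot|Z_i;\hat\theta)\}\to0$, where $q_i$ is the output law of the chain at $Z_i$.

Assumption 3 removes sampling error, so any inflation below is due to estimation.

Let $L=\Delta_x+s(\cdot\,;\theta^*)^\top\nabla_x$ be the Langevin generator and let $A_{ab}=\mathbb E[\nabla_xf_a^\top\nabla_xf_b]$. With derivatives applied to each component of $f$, define
$$\psi=-A^{-1}Lf,\qquad\chi=-\frac{A^{-1}}m\sum_{j=1}^m\big\{v_j^\top\nabla_x^2f\,v_j+(v_j^\top s)(v_j^\top\nabla_xf)\big\}.$$
These are the influence functions of unsliced and sliced score matching. Put $\Gamma_0=\mathbb E\psi\psi^\top$ and $\Gamma=\mathbb E\chi\chi^\top$. Appendix A shows that $\mathbb E\psi f^\top=I$. Hence score matching is *efficient*, meaning $\Gamma_0=I$, exactly when $\psi=f$.

Define $F,\Psi:\mathbb R^k\to\mathcal H$ by $Fh=h^\top f$ and $\Psi h=h^\top\psi$. The discrepancy between the data and the fitted generator has limiting covariance
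$$C=I+\nu\big\{F\Gamma F^*-\iota(F\Psi^*+\Psi F^*)\big\}.$$
Finally, let $\Pi$ be the orthogonal projection of $\mathcal H$ onto the closure of $\{\ell-\mathbb E[\ell|Z]:\ell\in\mathcal K\}$. These are the directions that the check can see.

**Theorem 1 (Type I error exponent).** *Under Assumptions 1–3, the test has exponent*
$$\gamma_J=\min\Big\{1,\ \inf_{\varphi:\,C\varphi\ne0}\frac{\langle\varphi,C\varphi\rangle+J\|\Pi C\varphi\|^2}{\|C\varphi\|^2}\Big\}.$$
*If $C$ is invertible, this is $\min\{1,\ \inf\operatorname{spec}(C^{-1}+J\Pi)\}$.*

*Sketch of proof.* A discrepancy $\delta$ can produce a $p$-value near $e^{-\|\delta\|^2/2}$. It occurs with probability near $e^{-\langle\delta,C^{-1}\delta\rangle/2}$, and the $J$ copies imitate it with probability near $e^{-J\|\Pi\delta\|^2/2}$. Linear statistics attain this trade-off. For arbitrary statistics, we cover the values of $\hat\theta$ by small balls and bound the rejection region of each ball by a change of measure. See Appendices B and C.

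The probability of passing is bounded away from zero, so the error conditional on passing has the same exponent.

**Corollary 1 (No GOF stage).** *Under Assumptions 1–3, $\gamma_0=1/\|C\|$. In particular:*

1. *With held-out training, $\gamma_0=1/\{1+\nu\lambda_{\max}(\Gamma)\}<1$.*
2. *With pooled training and no slicing noise ($\Gamma=\Gamma_0$), $\gamma_0=1/\{1+\nu(\lambda_{\max}(\Gamma)-1)\}$. For $N=n$ this is $1/\lambda_{\max}(\Gamma)$, the relative efficiency in the worst direction.*
3. *With pooled training, $\gamma_0=1$ if and only if $\psi=f$ and $\Gamma\preceq2I$.*
4. *At each fixed $\alpha$, some linear statistic has Type I error tending to $\Phi(\sqrt{\gamma_0}\,\Phi^{-1}(\alpha))$ as $n\to\infty$ and then $B\to\infty$. Here $\Phi$ is the standard normal distribution function.*

We next ask when $\psi=f$ can hold. Say that the model has an *output bias* if, before normalization, $\theta=(\beta,\vartheta)$ with $\beta\in\mathbb R^d$ and $s(x,z;\theta)=\beta+s_0(x,z;\vartheta)$. A Swish network with an affine last layer has this form and is smooth and Lipschitz. Our setting also requires its output to be a gradient field, which is automatic for $d=1$.

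**Theorem 2 (Efficiency forces Gaussianity).** *Suppose the model has an output bias. Fix $\vartheta$ and the law of $Z$, and let $s_0(\cdot,z;\vartheta)$ be Lipschitz for each $z$. Let $\mathcal B$ be the set of $\beta$ for which Assumptions 1–2 hold at $\theta^*=(\beta,\vartheta)$ and score matching is efficient. If $\mathcal B$ is not Lebesgue-null, then $X$ given $Z=z$ is Gaussian for almost every $z$. Moreover, the eigenvalues of its covariance lie in a finite set that does not depend on $z$.*

*Sketch of proof.* Efficiency puts the coordinate functions in a finite-dimensional $L$-invariant space. This gives polynomial identities in $\beta$, whose leading coefficients force $s_0$ to be an affine map plus a trigonometric polynomial. Iterating $L$ excludes the trigonometric part. See Appendix E.

For scalar $X$, with a continuous conditional variance on a connected support, only homoscedastic Gaussian regression remains. The GOF stage removes this restriction.

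**Theorem 3 (Guarantee of the GOF stage).** *Suppose Assumptions 1 and 3 hold, $J\ge1$, and the kernel is characteristic on $(x,z)$. Let $\hat\theta\in\Theta$ be any measurable function of $(\mathbf X,\mathbf Z)$ and of randomness independent of $\mathcal D$. For every $r<1$ there is a constant $c_r$, not depending on the training algorithm, such that*
$$\limsup_{n\to\infty}S_n(\alpha)\le c_r\,\alpha^r\qquad\text{for all }\alpha\in(0,1).$$

*Sketch of proof.* Passing confines $\hat\theta$ to an $n^{-1/2}$-neighborhood of $\theta^*$. Since $\Pi=I$, the probability that one copy imitates a discrepancy already offsets the $p$-value that the discrepancy can produce. The covering argument then needs no information on the law of $\hat\theta$. See Appendix F.

**Remark.** The threshold affects $c_r$ but not the exponent. Under Assumption 2, $M_n$ is tight and does not involve $Y$. A large fixed threshold therefore makes the limiting loss of power as small as desired.

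## 6 Performance Evaluation

The values below are limits computed from Sec. 5, with pooled training and $N=n$. No simulations are used.

### 6.1 Effect of Slicing

Let $X=\theta Z+\varepsilon$, with independent $\varepsilon\sim\mathcal N(0,I_d)$ and $Z\sim\mathcal N(\mu,1-\mu^2)$, where $|\mu|<1$. Let $\Theta$ be a ball centered at $\theta^*=0$. Then $f=\psi=zx$ and $\chi=m^{-1}\sum_jv_jv_j^\top zx$.

Gaussian slices satisfy $\mathbb E(vv^\top)^2=(d+2)I$, so
$$\Gamma=\Big(1+\frac{d+1}m\Big)I,\qquad C=I+\Big(\frac{d+1}m-1\Big)FF^*,\qquad\gamma_0=\min\Big\{1,\frac m{d+1}\Big\}.$$
Thus exponent one requires $m\ge d+1$. This concerns slices that are held fixed, as in the estimator analyzed in [2].

For their choice $m=1$, take $Y=Z$ and $\rho=\sum_iX_{i1}Y_i$. The limiting Type I errors without the GOF stage are:

| Nominal level | $0.05$ | $0.01$ | $10^{-3}$ | $10^{-6}$ |
|---|---|---|---|---|
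| $d=1$ | $0.122$ | $0.050$ | $0.014$ | $3.9\times10^{-4}$ |
| $d=3$ | $0.205$ | $0.122$ | $0.061$ | $8.7\times10^{-3}$ |

The bound of [2] therefore does not extend to training and testing on one sample.

### 6.2 Effect of Heteroscedasticity

Let $X|Z\sim\mathcal N(\theta,1/w(Z))$ and use slices $v=\pm1$, which add no noise. Then $Lf=-wf$ and $\Gamma=\mathbb Ew\,\mathbb Ew^3/(\mathbb Ew^2)^2$. If $w=\lambda$ with probability $1/(1+\lambda^2)$ and $w=1$ otherwise, then $\gamma_0=4\lambda/(1+\lambda)^2$. So the exponent can be arbitrarily small in a one-parameter model.

### 6.3 Effect of the GOF Kernel

Return to Sec. 6.1 with $d=m=J=1$, so that $\gamma_0=1/2$. A characteristic kernel on $(x,z)$ gives $\gamma_1=1$.

For a characteristic kernel on $x$ alone, $\Pi$ projects onto the centered functions of $x$, and $\Pi f=\mu x$. On the invariant plane spanned by $x$ and $f$, the operator $C^{-1}+\Pi-I$ has trace $1/2$ and determinant $-(1-\mu^2)/2$. On the orthogonal complement it is nonnegative. Hence
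$$\gamma_1=\frac{5-\sqrt{9-8\mu^2}}4.$$
For $\mu=0$ this equals $1/2$, so the marginal check does not improve the exponent.

## 7 Conclusion and Future Work

We determined the worst-case Type I error exponent of score-based CI testing. Without a check it is governed by the efficiency of score matching, and a joint GOF check raises it to one.

The results concern a fixed, well-specified, finite-dimensional model, with $n\to\infty$ before $\alpha\to0$. Exponent one does not mean that the error is at most $\alpha$, and the constants depend on the model and the kernel. Sharp constants and models of growing dimension remain open.

# Appendix

Appendix A derives the Gaussian limit. Appendices B and C prove Theorem 1, and Appendices D–F prove the remaining results. Besides laws of large numbers and central limit theorems, we use three standard facts.

- **Le Cam's third lemma** [19, Sec. 3.10]. If $(\xi_n,dQ_n/dP_n)\Rightarrow(\xi,\Lambda)$ under $P_n$ and $\mathbb E\Lambda=1$, then under $Q_n$ the limit law of $\xi_n$ is $\mathbb E[\mathbf 1\{\xi\in\cdot\}\Lambda]$.
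- **Shift inequality** [20]. For a centered Gaussian measure, a symmetric measurable set $E$ and a Cameron–Martin vector $g$, we have $\mathbb P(E+g)\ge e^{-\|g\|^2/2}\mathbb P(E)$, where $\|g\|$ is the Cameron–Martin norm.
- **Small balls** [20]. A centered Gaussian vector in a separable Hilbert space lies in each open ball about zero with positive probability.

Since $B$ is fixed as $n\to\infty$, Assumption 3 lets us treat the copies as exact draws from $p(\cdot|Z_i;\hat\theta)$.

## A Proof of the Gaussian Limit

Put $h_n=\sqrt n(\hat\theta-\theta^*)$, $\mathbf X^{(0)}=\mathbf X$, and $G_n^{(b)}(\varphi)=n^{-1/2}\sum_i\varphi(X_i^{(b)},Z_i)$. Let $\mathcal V\subset\mathcal H$ be a finite-dimensional space containing the components of $f$, and those of $\psi$ when Assumption 2 is in force. Define $W_n^{(b)}\in\mathcal V$ by $\langle W_n^{(b)},\varphi\rangle=G_n^{(b)}(\varphi)$ for $\varphi\in\mathcal V$, and write $W_n=W_n^{(0)}$.

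By Assumption 1, Taylor expansion and the uniform law of large numbers,
$$\Lambda_n(h):=\sum_{i=1}^n\log\frac{p(X_i|Z_i;\theta^*+h/\sqrt n)}{p(X_i|Z_i;\theta^*)}=\langle W_n,Fh\rangle-\frac{|h|^2}2+o_p(1),\tag{1}$$
uniformly over bounded sets of $h$.

**Lemma 1 (The estimator).** *Under Assumptions 1–2, $A\succ0$, $\psi\in\mathcal H^k$ and $\Psi^*F=I$. With $\Omega=\nu\Gamma-\iota\nu^2\Gamma_0$,*
$$h_n=\iota\nu\Psi^*W_n+\Omega^{1/2}u_n+o_p(1),$$
*where the conditional law of $u_n$ given $\mathcal D$ converges weakly, in probability, to $\mathcal N(0,I_k)$.*

*Proof.* If $h^\top Ah=0$, then $h^\top f$ depends only on $z$. It is conditionally centered, so it vanishes and $h=0$.

Integration by parts against smooth cutoffs gives $\mathbb E[\operatorname{div}w+s^\top w\mid Z]=0$ for every smooth field $w$ such that $w$ and $\operatorname{div}w+s^\top w$ are integrable. Taking $w=\nabla_xf_a$ gives $\mathbb E[Lf|Z]=0$. Taking $w=f_b\nabla_xf_a$ gives $\mathbb E[f_bLf_a]=-A_{ab}$, that is, $\Psi^*F=I$. Taking $w=\partial_{\theta_a}\partial_{\theta_b}s$ shows that the expected Hessian of the loss at $\theta^*$ is $A$.

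The gradient of the $i$th loss term at $\theta^*$ is $-A\chi_i$. It is square integrable, and $\mathbb E[\chi_i|X_i,Z_i]=\psi(X_i,Z_i)$. The Hessian is dominated on $\Theta_0$, so expanding the first-order condition gives
$$h_n=\frac{\sqrt n}N\sum_{i\le N}\chi_i+o_p(1).$$

The conditional mean of the main term given $\mathcal D$ is $\iota(n/N)\Psi^*W_n$. The remainder $\eta_n$ is conditionally a sum of independent centered vectors. Its conditional covariance tends to $\Omega$, and Lindeberg's condition holds in probability by square integrability. Let $u_n$ be the pseudoinverse of $\Omega^{1/2}$ applied to $\eta_n$, plus an independent standard Gaussian vector in $\ker\Omega$. ∎

**Lemma 2 (The copies).** *Under Assumption 1, let $\xi_n$ be determined before the copies are drawn, include $h_n$ as a component, and satisfy $\xi_n\Rightarrow\xi$. Then, jointly with $\xi_n$, the vectors $W_n^{(b)}-Fh_n$, $1\le b\le B$, converge to independent standard Gaussian vectors $W_b$ in $\mathcal V$, independent of $\xi$.*

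*Proof.* First draw the copies at $\theta^*$. Given all earlier variables, the $W_n^{(b)}$ are independent normalized sums of independent centered vectors. The conditional Lindeberg theorem gives $(\xi_n,(W_n^{(b)})_b)\Rightarrow(\xi,(W_b)_b)$, with the stated independence.

By (1) applied to each copy, the density of the actual law relative to this one converges jointly to $\exp\sum_b\{\langle W_b,Fh\rangle-|h|^2/2\}$, where $h$ is the limit of $h_n$. Given $\xi$, this density has mean one and shifts each $W_b$ by $Fh$. Le Cam's third lemma completes the proof. ∎

Define $T:\mathcal H\to\mathcal K$ by $T\varphi=\mathbb E[\varphi\kappa]$. It is Hilbert–Schmidt because $\kappa$ is bounded, and $T^*\ell=\ell-\mathbb E[\ell|Z]$. Thus $\Pi$ projects onto $(\ker T)^\perp$, and $T\Pi=T$.

The $\mathcal K$-valued sums $G_n^{(b)}(\kappa-\mathbb E[\kappa|Z])$ can be appended in the proof of Lemma 2. Indeed, they are tight when the copies are drawn at $\theta^*$, and their coordinates are $G_n^{(b)}(T^*\ell)$.

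Under Assumptions 1–2 we obtain the following limit. Let $W_0,\dots,W_B$ be independent isonormal Gaussian processes on $\mathcal H$, and let $u\sim\mathcal N(0,I_k)$ be independent of them. Put
$$h=\iota\nu W_0(\psi)+\Omega^{1/2}u,\qquad\Delta=W_0-Fh,\qquad\bar W=J^{-1}\textstyle\sum_{b=1}^JW_b.$$
Then, jointly for any fixed $\varphi\in\mathcal H$,
$$M_n\Rightarrow\|T(\bar W-\Delta)\|,\qquad G_n^{(b)}(\varphi)-G_n^{(0)}(\varphi)\Rightarrow W_b(\varphi)-\Delta(\varphi).\tag{2}$$

For $g=(w,u)\in\mathcal H\oplus\mathbb R^k$, let $Dg=w-F(\iota\nu\Psi^*w+\Omega^{1/2}u)$. The covariance of $\Delta$ is $DD^*$, and expanding gives $DD^*=C$. Moreover,
$$\gamma_J=\min\Big\{1,\ \inf_{Dg\ne0}\frac{\|g\|^2+J\|\Pi Dg\|^2}{\|Dg\|^2}\Big\}.\tag{3}$$
To see this, restrict $g$ to $(\ker D)^\perp$, in which the vectors $D^*\varphi$ are dense.

## B Proof of the Upper Bound

Fix any sequence of statistics and null laws. Constants $c$ may change between occurrences, but they do not depend on this sequence, on $n$ or on the level. Let $p_\infty$ be the conditional probability, given $\mathcal D$ and $\hat\theta$, that a fresh copy has a statistic at least as large as the observed one.

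**Lemma 3 (Monte Carlo reduction).** *Let $0<r<1$. If $\limsup_n\mathbb P(M_n\le t_+,\ p_\infty\le a)\le ca^r$ for all $a\in(0,1)$, then $\limsup_n\mathbb P(\text{pass},\ \hat p\le\alpha)\le c(2\alpha)^r$ for $\alpha\le1/(2J+2)$.*

*Proof.* Let $j=\lfloor\alpha(B+1)\rfloor$. Rejection requires that fewer than $j$ of the last $B-J$ copies reach the observed statistic. Given $\mathcal D$, $\hat\theta$ and the first $J$ copies, this has probability $\mathbb P(U>p_\infty\mid p_\infty)$, where $U$ is the $j$th smallest of $B-J$ independent uniform variables. Also $\mathbb EU=j/(B-J+1)\le2\alpha$. Condition on $U$, then apply the reverse Fatou lemma and Jensen's inequality. ∎

**Lemma 4 (Rejection region of a ball).** *Let $Q\subset\mathbb R^k$ be a closed ball and $a\in(0,1)$. For large $n$ there is an event $E_Q$, determined by $\mathcal D$, with*
$$\{p_\infty\le a,\ h_n\in Q\}\subset E_Q,\qquad\mathbb E\Big[\mathbf 1_{E_Q}\inf_{h\in Q}e^{\Lambda_n(h)}\Big]\le a.$$

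*Proof.* Fix $(\mathbf Y,\mathbf Z)$. Let $\pi$ be the measure on $\mathbb R^{dn}$ with density $\inf_{h\in Q}\prod_ip(x_i|Z_i;\theta^*+h/\sqrt n)$, and let
$$E_Q=\{\mathbf x:\pi(\rho\ge\rho(\mathbf x))\le a\}.$$
When $h_n\in Q$, the law of a copy is at least $\pi$ on every set, which gives the inclusion.

The set $E_Q$ is a countable increasing union of upper level sets of $\rho$, each of $\pi$-measure at most $a$. Hence $\pi(E_Q)\le a$. Under the null, $\pi(E_Q)$ is the stated expectation conditional on $(\mathbf Y,\mathbf Z)$. ∎

**Lemma 5 (Finitely many features).** *For $0<r<\gamma_J$ there is a finite-dimensional space $\mathcal G\subset\operatorname{range}T^*$ whose orthogonal projection $\Pi_0$ satisfies*
$$\|g\|^2+J\|\Pi_0Dg\|^2\ge r\|Dg\|^2\qquad\text{for all }g.\tag{4}$$

*Proof.* Take such projections $\Pi_i$ converging strongly to $\Pi$. Suppose that a unit vector $g_i=(w_i,u_i)$ violates (4) for each $\Pi_i$. Writing $Dg_i=w_i-Fh_i$, we have
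$$(1-r)\|w_i\|^2+|u_i|^2+J\|\Pi_iDg_i\|^2<r\big(|h_i|^2-2\langle w_i,Fh_i\rangle\big).$$
Pass to a subsequence with $g_i\rightharpoonup g$. Then $h_i$ converges in $\mathbb R^k$, so the right side converges to its value at $g$. The left side is at least $1-r$, so $g\ne0$.

Since $\Pi_iDg_i\rightharpoonup\Pi Dg$, weak lower semicontinuity gives $\|g\|^2+J\|\Pi Dg\|^2\le r\|Dg\|^2$. This contradicts (3). ∎

We now prove the upper bound in Theorem 1. Fix $r$ and $\mathcal G$ as in Lemma 5, and take $\mathcal V\supset\mathcal G$. Let
$$V_n=J^{-1}\sum_{b=1}^J\Pi_0(W_n^{(b)}-Fh_n).$$
For $J=0$, take $\mathcal G=\{0\}$ and $V_n=M_n=0$. Fix a small $a$ and put $R=\sqrt{2\log(1/a)}\ge1$.

**Step 1: what passing implies.** Choose an orthonormal basis $T^*\ell_1,T^*\ell_2,\dots$ of $\mathcal G$, and pair the vector defining $M_n$ with each $\ell_i$. The centering terms cancel because all samples share $\mathbf Z$. Thus $M_n\le t_+$ implies
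$$\|V_n-\Pi_0(W_n-Fh_n)\|\le c.\tag{5}$$

**Step 2: one ball.** Let $w\in\mathcal V$ and $h\in\mathbb R^k$ have norms at most $cR$. Put $\delta=w-Fh$, and let $Q$ be the ball of radius $c/R$ about $h$. By (1), on $\|W_n-w\|\le1/R$ we have
$$\inf_Q\Lambda_n\ge\tfrac12(\|w\|^2-\|\delta\|^2)-c-o_p(1).$$
By Lemma 4, the limit superior of $\mathbb P(E_Q,\ \|W_n-w\|\le1/R)$ is therefore at most $ca\,e^{(\|\delta\|^2-\|w\|^2)/2}$. By the central limit theorem it is also at most $ce^{-\|w\|^2/2}$. The geometric mean with weights $r$ and $1-r$ gives
$$\limsup_n\mathbb P(E_Q,\ \|W_n-w\|\le1/R)\le ca^re^{(r\|\delta\|^2-\|w\|^2)/2}.\tag{6}$$

**Step 3: covering.** By Lemmas 1 and 2, $(W_n,u_n,\sqrt JV_n)$ converges to a standard Gaussian vector of fixed dimension. The limiting probability that its norm exceeds $R$ is at most $cR^ca$. Cover the remaining values of $(W_n,u_n,V_n)$ by at most $cR^c$ closed balls of radius $1/R$.

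Consider a ball with center $(w,u,y)$. Put $g=(w,u)$, $h=\iota\nu\Psi^*w+\Omega^{1/2}u$ and $\delta=Dg$. Outside an event of probability $o(1)$, membership in this ball implies $h_n\in Q$, and then $p_\infty\le a$ implies $E_Q$. By (5), only balls with $\|y-\Pi_0\delta\|\le c$ contribute to passing. For these,
$$J\|y\|^2\ge J\|\Pi_0\delta\|^2-cR.\tag{7}$$

The event in (6) is determined by $\mathcal D$. By Lemma 1, also requiring $|u_n-u|\le1/R$ multiplies the bound (6) by at most $ce^{-|u|^2/2}$. Next apply Lemma 2 along subsequences, with $\xi_n$ consisting of $h_n$ and the indicator of these requirements. It shows that further requiring $\|V_n-y\|\le1/R$ multiplies the bound by at most $ce^{-J\|y\|^2/2}$.

By (7) and (4), each ball therefore contributes at most
$$ce^{cR}a^r\exp\Big\{\tfrac12\big(r\|Dg\|^2-\|g\|^2-J\|\Pi_0Dg\|^2\big)\Big\}\le ce^{cR}a^r.$$
Summing over the balls,
$$\limsup_n\mathbb P(M_n\le t_+,\ p_\infty\le a)\le cR^ce^{cR}a^r.\tag{8}$$
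For each $r'\in(0,r)$, the left side is thus at most $c_{r'}a^{r'}$ for all $a\in(0,1)$. Apply Lemma 3 and let $r'$ and $r$ increase to $\gamma_J$. ∎

## C Proof of the Lower Bound

Take $\rho=n^{-1/2}\sum_i\varphi(X_i,Z_i)$ with $\|\varphi\|=1$, and let $j=\lfloor\alpha(B+1)\rfloor\ge\alpha(B+1)/2$. By (2) and the portmanteau theorem for open sets,
$$\liminf_nS_n(\alpha)\ge\mathbb P\Big(\|T(\bar W-\Delta)\|<t_-,\ \ \#\{1\le b\le B:W_b(\varphi)\ge\Delta(\varphi)\}<j\Big).\tag{9}$$
For $J=0$, omit the first condition throughout. For $J\ge1$ it has positive probability by the small-ball fact.

**The case $\gamma_J=1$.** Choose an orthonormal sequence $\varphi_i$ orthogonal to the components of $f$ and $\psi$. Then $\Delta(\varphi_i)=W_0(\varphi_i)$, so the second condition in (9) has probability $j/(B+1)\ge\alpha/2$.

The vector $T(\bar W-\Delta)$ is the sum of $\{\bar W(\varphi_i)-W_0(\varphi_i)\}T\varphi_i$ and a vector independent of all the $W_b(\varphi_i)$. Since $T$ is compact, $T\varphi_i\to0$. Letting $i\to\infty$ gives
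$$\liminf_nS_n(\alpha)\ge\tfrac\alpha2\,\mathbb P(\|T(\bar W-\Delta)\|<t_-).$$

**The case $\gamma_J<1$.** By (3), choose $g$ such that $\delta=Dg$ has norm one and $\sigma:=\|g\|^2+J\|\Pi\delta\|^2<1$. Take $\varphi=\delta$ and define
$$E_\tau=\Big\{\|T(\bar W-\Delta)\|<t_-,\ \ |\Delta(\delta)-\tau|<K,\ \ \big|W_b(\delta)-\tau\|\Pi\delta\|^2\big|<K\text{ for }1\le b\le J\Big\}.$$
The event $E_0$ is symmetric, and it has positive probability for a large fixed $K$.

Shift $(W_0,u)$ by $\tau g$, and each of $W_1,\dots,W_J$ by $\tau\Pi\delta$. Because $T\Pi=T$, this carries $E_0$ to $E_\tau$. The shift has squared norm $\sigma\tau^2$, so $\mathbb P(E_\tau)\ge e^{-\sigma\tau^2/2}\mathbb P(E_0)$.

Set $\tau=K+\sqrt{2\log(4/\alpha)}$. If $J\ge1$, then $\|\Pi\delta\|<1$, so for small $\alpha$ none of the first $J$ copies is counted in (9) on $E_\tau$. Given $E_\tau$, each other copy is counted with probability at most $\alpha/4$. The expected count is at most $j/2$, so by Markov's inequality the count is below $j$ with conditional probability at least $1/2$. Hence
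$$\liminf_nS_n(\alpha)\ge\tfrac12\mathbb P(E_0)e^{-\sigma\tau^2/2}=\alpha^{\sigma+o(1)}.$$
Letting $\sigma$ approach $\gamma_J$ completes the proof of Theorem 1. ∎

## D Proof of Corollary 1

The operator $C$ is positive semidefinite and $C-I$ has finite rank. So $\|C\|\ge1$, and $\|C\|$ is an eigenvalue. Since $\|C\varphi\|^2\le\|C\|\langle\varphi,C\varphi\rangle$, with equality at a top eigenvector, $\gamma_0=1/\|C\|$. Part 1 follows because $F$ is an isometry.

For pooled training, write $\Psi=F+\Psi_\perp$. Lemma 1 gives $F^*\Psi_\perp=0$ and $\Gamma_0=I+\Psi_\perp^*\Psi_\perp$. With $h=F^*\varphi$ and $h'=\Psi_\perp^*\varphi$,
$$\langle\varphi,(C-I)\varphi\rangle=\nu\{h^\top(\Gamma-2I)h-2h^\top h'\}.$$
Here $h$ and $h'$ range independently over $\mathbb R^k$ and $\operatorname{range}\Psi_\perp^*$. The form is therefore nonpositive exactly when $\Psi_\perp=0$ and $\Gamma\preceq2I$. This proves part 3.

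If $\Gamma=\Gamma_0$, diagonalize it, with eigenvalues $1+\sigma_i^2$. Apart from its kernel, $C-I$ splits into orthogonal blocks
$$\nu\begin{pmatrix}\sigma_i^2-1&-\sigma_i\\-\sigma_i&0\end{pmatrix},$$
where a block reduces to the scalar $-\nu$ if $\sigma_i=0$. The eigenvalues are $\nu\sigma_i^2$ and $-\nu$, which proves part 2.

For part 4, use the linear statistic of a unit top eigenvector $\varphi$. By (2), the iterated limit of $\hat p$ is $\Phi(-\Delta(\varphi))$, and $\Delta(\varphi)\sim\mathcal N(0,\|C\|)$. ∎

## E Proof that Efficiency Forces Gaussianity

Choose a countable dense subset $\mathcal B_0$ of $\mathcal B$. Write $L_\beta=\Delta_x+(\beta+s_0)^\top\nabla_x$. Efficiency at $\beta$ says that $L_\beta f=-Af$ almost everywhere, where $f$ and $A$ depend on $\beta$. For almost every $z$, continuity makes this identity hold for all $x$ and all $\beta\in\mathcal B_0$. Fix such a $z$ and suppress it.

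For $\beta\in\mathcal B_0$, the space $\mathcal V_\beta=\operatorname{span}\{1,f_1,\dots,f_k\}$ is $L_\beta$-invariant. It contains each $x_i$, because $\partial_{\beta_i}\log p=x_i+\text{const}$. It therefore contains $s_{0,i}=L_\beta x_i-\beta_i$.

**Step 1: finitely many frequencies.** For any points $x^0,\dots,x^{k+1}$, the determinant
$$\det\big[(L_\beta^js_{0,i})(x^l)\big]_{0\le j,l\le k+1}$$
is a polynomial in $\beta\in\mathbb R^d$. It vanishes on $\mathcal B_0$ because $\dim\mathcal V_\beta\le k+1$. It then vanishes on the non-null set $\mathcal B$, and hence identically.

Put $\beta=te_q$, where $e_q$ is a coordinate vector. Row $j$ has degree at most $j$ in $t$, and its coefficient of $t^j$ is $(\partial_q^js_{0,i}(x^l))_l$. So $\det[\partial_q^js_{0,i}(x^l)]=0$ for every choice of points, and the functions $\partial_q^js_{0,i}$, $0\le j\le k+1$, are linearly dependent.

Thus, for every $i$ and $q$, a nonzero polynomial $P_{iq}$ satisfies $P_{iq}(\partial_q)s_{0,i}=0$. Being Lipschitz, $s_{0,i}$ is a tempered distribution. Its Fourier transform is supported in the finite set $\{\omega\in\mathbb R^d:P_{iq}(\mathrm i\omega_q)=0\text{ for all }q\}$. Hence $s_0(x)=\sum_\omega c_\omega(x)e^{\mathrm i\omega^\top x}$, a finite sum with polynomial vector coefficients.

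**Step 2: the coefficients.** Each $\partial_qs_0$ is bounded. Convolve it with a Schwartz function whose Fourier transform is one near $\omega$ and zero near the other frequencies. This shows that the polynomial $\partial_qc_\omega+\mathrm i\omega_qc_\omega$ is bounded, and hence constant.

It follows that $c_0$ is affine and that $c_\omega$ is constant for $\omega\ne0$. Since $s_0$ is a gradient, each such $c_\omega$ is parallel to $\omega$. Therefore
$$s_0(x)=c-Kx+\sum_{\omega\in O}\mathrm i\,b_\omega\,\omega\,e^{\mathrm i\omega^\top x},$$
where $K$ is symmetric, $O\subset\mathbb R^d\setminus\{0\}$ is finite, and every $b_\omega\ne0$.

**Step 3: no oscillation.** Suppose $O$ is nonempty, and choose $\omega\in O$ of largest norm. Call $\omega^\top\omega'$ the height of a frequency $\omega'$. Every other frequency in $O\cup\{0\}$ has height less than $|\omega|^2$.

An application of $L_\beta$ adds an element of $O\cup\{0\}$ to each frequency. By induction, for $j\ge1$ the function $L_\beta^j(\omega^\top x)$ equals $a_je^{\mathrm ij\omega^\top x}$ plus terms of lower height, where
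$$a_1=\mathrm i|\omega|^2b_\omega,\qquad a_{j+1}=-j|\omega|^2b_\omega a_j.$$
Every $a_j$ is nonzero, so these functions are linearly independent. For $\beta\in\mathcal B_0$ they all lie in $\mathcal V_\beta$, a contradiction. Hence $s_0$ is affine. Integrability of the density gives $K\succ0$, so the law is Gaussian with precision $K$.

**Step 4: the spectrum.** Fix one $\beta\in\mathcal B_0$. The characteristic polynomial of $A$ annihilates $-L_\beta$ on $\mathcal V_\beta$ modulo constants. On linear functions modulo constants, $-L_\beta$ acts as $K$. Each eigenvalue of $K$ is therefore an eigenvalue of $A$, and $A$ does not depend on $z$. ∎

## F Proof of the Guarantee of the GOF Stage

If $T\varphi=0$, the positive and negative parts of $\varphi\,d\mathbb P_{XZ}$ have equal mass and equal embeddings. The kernel is characteristic, so $\varphi=0$. Thus $T$ is injective and $\operatorname{range}T^*$ is dense in $\mathcal H$.

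**Step 1: tight $h_n$.** Given $\epsilon\in(0,1)$, choose a finite-dimensional $\mathcal G\subset\operatorname{range}T^*$ with $\|(I-\Pi_0)F\|\le\epsilon$. For any $w$ and $h$, and $\delta=w-Fh$,
$$\|(I-\Pi_0)\delta\|\le\|w\|+\epsilon|h|\le(1+\epsilon)\|w\|+\epsilon\|\delta\|.$$
It follows that $\|\delta\|\le(1+\epsilon)(\|w\|^2+\|\Pi_0\delta\|^2)^{1/2}+\epsilon\|\delta\|$, and hence
$$\|w\|^2+J\|\Pi_0\delta\|^2\ge r\|\delta\|^2,\qquad r=\Big(\frac{1-\epsilon}{1+\epsilon}\Big)^2.\tag{10}$$

Use the notation of Appendix B. Lemmas 2–4, (5) and (6) do not require Assumption 2. Outside an event of limiting probability at most $cR^ca$, we have $\|W_n\|^2+J\|V_n\|^2\le R^2$. If also $M_n\le t_+$, then (5) and (10) give $|h_n|\le cR$.

Cover these values of $(W_n,h_n,V_n)$ by at most $cR^c$ balls of radius $1/R$. By (6), Lemma 2 along subsequences, (7) and (10), a ball with center $(w,h,y)$ contributes at most
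$$ca^r\exp\big\{\tfrac12(r\|\delta\|^2-\|w\|^2-J\|y\|^2)\big\}\le ce^{cR}a^r.$$
So (8) holds, with constants that do not depend on the training algorithm.

**Step 2: arbitrary $h_n$.** Define the $\mathcal K$-valued function
$$\mu_n(\theta)=\frac1n\sum_{i=1}^n\int\kappa(x,Z_i)\{p(x|Z_i;\theta)-p(x|Z_i;\theta^*)\}\,dx.$$
The normalized sums for the data and for each copy, centered at their conditional means, have bounded second moments. Therefore $M_n\ge\sqrt n\|\mu_n(\hat\theta)\|-O_p(1)$.

The summands of $\mu_n$ are bounded, and they are continuous in $\theta$ by Scheffé's lemma. So $\mu_n$ converges uniformly on $\Theta$ to a continuous function $\mu$. By identifiability and the characteristic property, $\mu$ vanishes only at $\theta^*$. By Assumption 1, the derivative of $\mu_n$ converges uniformly on $\Theta_0$ to the continuous derivative of $\mu$, whose value at $\theta^*$ is the injective map $TF$.

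Consequently, for some $c_0>0$ and with probability tending to one, $\|\mu_n(\theta)\|\ge c_0|\theta-\theta^*|$ throughout $\Theta$. This gives
$$\lim_{K\to\infty}\limsup_n\mathbb P(M_n\le t_+,\ |h_n|>K)=0.$$
Replace $\hat\theta$ by $\theta^*$ on $\{|h_n|>K\}$, apply Step 1, and let $K\to\infty$. This proves (8) for every training algorithm.

Since $\epsilon$ is arbitrary, Lemma 3 gives Theorem 3 for $\alpha\le1/(2J+2)$. Enlarging $c_r$ covers the remaining levels. ∎
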